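# On the regression functions reproduced by weak conditional Fréchet means on symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Fréchet regression estimates a weak conditional Fréchet mean, which stands in for the conditional Fréchet mean of a random object. We ask which regression functions this surrogate reproduces when the response space is curved. Call a model well specified if the two means agree for all designs near a given one. Let the predictor space be compact and connected, and let the response lie in a matrix symmetric space, such as a sphere, a Grassmannian, or the positive definite matrices with the affine-invariant metric. Suppose the regression function is continuous and no two of its values are cut points of each other. We prove that, for every continuous kernel of finite rank, a well-specified noise-free regression function lies in a single flat. Under mild regularity, every non-flat regression function needs a noise variance above a positive floor, whatever the shape of the noise. The proof uses Ax's functional transcendence theorem. Both the noise and the symmetry matter. With suitable noise, the linear kernel reproduces every smooth embedding of a compact Euclidean domain into a sphere. On a certain curved Hadamard space, the quadratic kernel reproduces a non-flat function without noise. Finally, for Euclidean predictors, the Gaussian kernel and von Mises–Fisher responses of fixed concentration, the uniform bound on the regression operator assumed in existing theory holds only if the regression function is constant.

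## 1 Introduction

Directions, shapes, subspaces and covariance matrices are common random objects, and each is naturally modeled in a curved space. For such a response $Y\in(\Omega_Y,d)$ and a predictor $X$, the regression function is the conditional Fréchet mean
$$m(x)=\operatorname{argmin}_{y\in\Omega_Y}E[d^2(Y,y)\mid X=x].\tag{1}$$
The global Fréchet regression of Petersen and Müller (2019) replaces the conditional expectation in (1) by a linear projection. Bhattacharjee, Li and Xue (2023), henceforth BLX, project instead onto a reproducing kernel Hilbert space (RKHS) plus the constants. Writing $E(\cdot\mathbin{\vdots}X)$ for this weak conditional mean, their target is the weak conditional Fréchet mean
$$f_\oplus(x)=\operatorname{argmin}_{y\in\Omega_Y}E[d^2(Y,y)\mathbin{\vdots}X=x].\tag{2}$$
Varying the kernel gives a hierarchy of models, from linear through polynomial to dense.

BLX show that (2) equals (1) if the RKHS is dense and a regression operator is bounded. For Hilbert-valued responses, they show that (2) is the ordinary projection of $Y$. On a curved space little is known about the rest of the hierarchy. The closest earlier result is due to Schötz (2020), who pointed out that linear Fréchet regression can be inconsistent for geodesic regression functions outside Hilbert space. Recent work treats Bayesian versions of (2) (Fontaine, Li and Xue, 2026) and its computation on manifolds (Zhou and Uribe, 2026). Seo, Kim and Kim (2026) weaken the smoothness condition, noting that it can fail for tree-valued responses. To our knowledge, it has not been asked which regression functions a given kernel can reproduce.

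In this work we study that question for finite-rank kernels on compact connected predictor spaces. Following Buja et al. (2019), we require the equality $f_\oplus=m$ to survive small changes of the design. One might expect a richer kernel to capture more curved regression functions, as a quadratic kernel captures parabolas in the plane. On matrix symmetric spaces, away from the cut locus, it does not. Without noise, $m$ must take its values in one flat, however large the rank of the kernel. A spherical regression function must stay on a great circle, and a covariance-valued one must be simultaneously diagonalizable. Curved regression functions can be reproduced only with the help of noise, and we bound from below the amount needed.

We also delimit this rigidity. On a sphere, suitable noise lets even the linear kernel reproduce any smooth embedding. Outside symmetric spaces, rigidity can fail without any noise. At the dense end of the hierarchy, we show that the operator condition of BLX for the Gaussian kernel excludes every nonconstant von Mises–Fisher regression with fixed concentration.

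Section 2 reduces well-specification to a condition on the conditional score. Section 3 contains the rigidity results and Section 4 their limits. Section 5 treats the Gaussian kernel. The proofs are collected in the Appendix.

## 2 Weak conditional Fréchet mean and well-specification

### 2.1 Random objects and finite-rank kernels

**Assumption 1.** $\Omega_X$ is a compact connected metric space, and $\kappa_X$ is a continuous positive definite kernel on it whose RKHS $\mathcal M_X$ is finite-dimensional.

Linear and polynomial kernels on compact connected subsets of $\mathbb R^p$ qualify. So do kernels built from finitely many continuous splines, random features or eigenfunctions on a space of objects.

Let $\mathcal N=\mathcal M_X+\operatorname{span}(1)$, with basis $\phi=(\phi_1,\dots,\phi_r)^\top$. A vector-valued function is said to belong to $\mathcal N$ if all its coordinates do. A *design* is a law $P$ for $X$ with full support. The weak conditional mean of BLX is then the $L_2(P)$-projection onto $\mathcal N$:
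$$E(U\mathbin{\vdots}X=x)=E[s_P(x,X)U],\qquad s_P(x,x')=\phi(x)^\top\Big(\int\phi\phi^\top dP\Big)^{-1}\phi(x').$$
A *model* is a family $(Q_x)$ of conditional laws of $Y$ given $X=x$.

**Assumption 2.** $\Omega_Y$ is a complete connected Riemannian manifold, and $x\mapsto Q_x$ is continuous in the 2-Wasserstein metric. Each $Q_x$ has a unique Fréchet mean $m(x)$, and $m$ is continuous. For all $x,x'$, the cut locus of $m(x)$ is $Q_{x'}$-null and does not contain $m(x')$.

The conditions on the cut locus are void in Hadamard manifolds. We measure the noise by
$$\sigma^2=\sup_x\int d^2(z,m(x))\,Q_x(dz).$$

### 2.2 Well-specification via the conditional score

**Definition 1.** A model is *well specified* at $P$ if there is $\eta>0$ such that $m(x)$ minimizes the objective in (2) for every $x$ and every design $P'$ with $|dP'/dP-1|\le\eta$.

Define the conditional score by
$$\psi(x,x')=\int\log_{m(x)}z\;Q_{x'}(dz)\in T_{m(x)}\Omega_Y .$$

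**Proposition 1.** *Under Assumptions 1 and 2, if the model is well specified at some design, then*
$$\psi(x,\cdot)\in\mathcal N\quad\text{for every }x.\tag{3}$$
*Conversely, under (3), $m(x)$ is a stationary point of the objective in (2) for every design.*

The proof shows more. If (3) fails, then $m$ and $f_\oplus$ differ for an open dense set of positive bounded densities $dP'/dP$.

## 3 Rigidity on symmetric spaces

### 3.1 Matrix symmetric spaces and flat regression functions

Let $\mathcal G$ be either the $k\times k$ positive definite matrices with the affine-invariant metric, or the unitary group $U(k)$ with the bi-invariant metric. Call $a,y\in\mathcal G$ *antipodal* if $a^{-1}y$ has the eigenvalue $-1$. This never happens in the first case. For other pairs, let $L(a,y)$ be the principal matrix logarithm of $a^{-1}y$.

**Assumption 3.** $\Omega_Y$ is a *matrix symmetric space*: up to scale, it is a complete totally geodesic submanifold of $\mathcal G$, its pairs of cut points are exactly its antipodal pairs, and $\log_ay=aL(a,y)$ for all other pairs.

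Besides $\mathcal G$ itself, the examples include:

- every irreducible symmetric space of noncompact type, such as hyperbolic space (Eberlein, 1996, Section 2.6);
- the rotation groups;
- real and complex Grassmannians, represented by reflections, and hence Kendall's planar shape spaces;
- spheres, through $y\mapsto\sum_jy_j\Gamma_j$, where the $\Gamma_j$ are anticommuting Hermitian unitary matrices.

**Definition 2.** A function $m$ is *$\mathcal N$-flat* if $m(x)=a\exp\{\sum_j\phi_j(x)A_j\}$, where $a\in\Omega_Y$, $aA_j\in T_a\Omega_Y$, and the matrices $A_j$ commute.

On a sphere this means $m(x)=\cos f(x)\,e_1+\sin f(x)\,e_2$, with $f\in\mathcal N$ and $e_1,e_2$ orthonormal. For positive definite matrices it means
$$m(x)=B\operatorname{diag}(e^{f_1(x)},\dots,e^{f_k(x)})B^\top,\qquad f_j\in\mathcal N,$$
with a fixed invertible $B$.

### 3.2 Noise-free models

The key result is geometric and involves no kernel.

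**Theorem 1.** *Let $\Sigma\subset\mathcal G$ be compact and connected, with no antipodal pairs. Suppose that the entries of $L(a,\cdot)$, $a\in\Sigma$, span a finite-dimensional space of functions on $\Sigma$. Then, for each $a\in\Sigma$, the matrices $a^{-1}y$, $y\in\Sigma$, commute.*

The set $\Sigma$ need not be smooth. The hypothesis forces the eigenvalues of $L(a,y)$, as functions of $y$, to be algebraic over a fixed finitely generated field, together with their exponentials. Ax's theorem leaves only countably many such functions up to constants. They therefore cannot move continuously with $a$, and this forces flatness.

Define the *defect* of $m$ by
$$\mathcal D(m)=\sup_x\ \inf_{h\in\mathcal N}\ \sup_{x'}\|\log_{m(x)}m(x')-h(x')\|,$$
where $h$ takes values in $T_{m(x)}\Omega_Y$.

**Corollary 1.** *Suppose Assumptions 1 and 3 hold, and $m$ is continuous with no antipodal pair of values. Then $\mathcal D(m)=0$ if and only if $m$ is $\mathcal N$-flat. In particular, the model $Y=m(X)$ is well specified only if $m$ is $\mathcal N$-flat. Conversely, for each design, this model is well specified for every $\mathcal N$-flat $m$ whose range has sufficiently small diameter.*

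For the linear kernel the conclusion is elementary, since (3) makes $m$ send line segments to geodesics. The point of the corollary is that no finite-dimensional enlargement of the RKHS lets $m$ leave a flat.

### 3.3 Models with noise

The next theorem allows arbitrary heteroscedastic and asymmetric noise.

**Theorem 2.** *Suppose Assumptions 1–3 hold and the model is well specified at some design.*

1. *We have $\mathcal D(m)\le C\sigma^2$, where $C$ depends only on $\Omega_Y$ and the range of $m$. Hence, unless $m$ is $\mathcal N$-flat, $\sigma^2\ge\mathcal D(m)/C>0$.*
2. *Let $\delta>0$, and let $R$ be less than the injectivity radius of $\Omega_Y$. There is $\sigma_0>0$, depending only on $\mathcal N,\Omega_Y,R,\delta$, with the following property. If $\sigma\le\sigma_0$ and the range of $m$ has diameter at most $R$, then $m$ is uniformly within $\delta$ of an $\mathcal N$-flat function.*

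On spheres and hyperbolic spaces, small isotropic noise removes the flat functions too.

**Corollary 2.** *Let Assumption 1 hold, and let $\Omega_Y$ be a sphere or a hyperbolic space of dimension $k\ge2$. Consider models $Y=\exp_{m(X)}\xi_n$ that satisfy Assumption 2 with the same regression function $m$. Suppose that $\xi_n$ is rotation invariant, with a law of $\|\xi_n\|$ that is free of $X$, and that*
$$0<\sigma_n^2=E\|\xi_n\|^2\to0,\qquad E\|\xi_n\|^3=o(\sigma_n^2).$$
*If infinitely many of these models are well specified, then $m$ is constant.*

Thus, for a fixed nonconstant $m$ as above and a fixed finite-rank kernel, von Mises–Fisher regression is misspecified at every sufficiently large concentration. This includes geodesic regression in the sense of Fletcher (2013).

## 4 The limits of rigidity

### 4.1 The linear kernel with unrestricted noise

With freely chosen noise, the linear model on a sphere contains an infinite-dimensional family of regression functions. The order $\sigma^2$ in Theorem 2 is also sharp.

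**Theorem 3.** *Let $\Omega_Y=S^k$, $k\ge2$, and let $\kappa_X$ be the linear kernel.*

1. *Let $\Omega_X\subset\mathbb R^p$ be compact and connected with nonempty interior. Suppose $m$ extends to a smooth embedding of a neighborhood of $\Omega_X$ into $S^k$. Then there is a model with smooth positive densities whose regression function is $m$, and for which $f_\oplus=m$ under every design.*
2. *Let $\Omega_X=[0,1]$, fix a design $P$, and put $m_\eta(x)=\exp_o(\ell xe_1+\eta x^2e_2)$, with $e_1,e_2\in T_oS^k$ orthonormal and $\ell>0$ sufficiently small. There is $C$ such that, for all small $\eta>0$, $\mathcal D(m_\eta)\ge\eta/8$ and $m_\eta$ is the regression function of a model that is well specified at $P$ and has $\sigma^2\le C\eta$.*

The densities constructed in part 1 are close to uniform, so the noise there is large.

### 4.2 A curved space on which the quadratic kernel is exact

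Theorem 1 is not a consequence of curvature alone. For $k\ge3$, let
$$\Omega_Y=\{zz^\top:z\in\mathbb R^k\},\qquad d^2(A,B)=(\operatorname{tr}A+\operatorname{tr}B)^2-4\operatorname{tr}(AB).\tag{4}$$

**Proposition 2.** *The space (4) is a Hadamard space. Away from $0$ it is a Riemannian manifold, with sectional curvature $-3/\{4(\operatorname{tr}A)^2\}$ on planes tangent to the level sets of the trace. Suppose Assumption 1 holds, $E[(\operatorname{tr}Y)^2\mid X=x]$ is bounded, and the matrix $\bar Y(x)=E(Y\mid X=x)$ belongs to $\mathcal N$. Then, under every design,*
$$f_\oplus(x)=m(x)=\{2\lambda_1(x)-\operatorname{tr}\bar Y(x)\}_+\,u_1(x)u_1(x)^\top,$$
*where $(\lambda_1,u_1)$ is a leading eigenpair of $\bar Y$ with $\|u_1\|=1$.*

**Example 1.** Let $\Omega_X$ be a closed ball in $\mathbb R^k\setminus\{0\}$, let $\kappa_X(x,x')=(1+x^\top x')^2$, and let $Y=XX^\top$. This noise-free model is well specified, although its range contains an open non-flat region.

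## 5 The Gaussian kernel

We now drop Assumption 1. To define (2) for a kernel of infinite rank, BLX assume that the regression operator $\Sigma_{XX}^\dagger\Sigma_{XU(y)}$ exists for $U(y)=d^2(Y,y)$. For their convergence theory they take it to be bounded uniformly in $y$ (their Assumptions 6–8). This means that there are $f_y\in\mathcal M_X$ with
$$\Sigma_{XX}f_y=\Sigma_{XU(y)},\qquad\sup_y\|f_y\|_{\mathcal M_X}<\infty.\tag{5}$$

Let $\Omega_Y=S^k$, $k\ge2$. Suppose $Q_x$ is rotationally symmetric about $m(x)$, and the law of $\vartheta=d(Y,m(X))$ is free of $X$. Put $\hat q_l=EP_l(\cos\vartheta)$, where $P_l$ is the Gegenbauer polynomial of $S^k$ with $P_l(1)=1$.

**Theorem 4.** *In this setting, let $\Omega_X\subset\mathbb R^p$ be compact and connected with nonempty interior, let the design have full support, and let $m$ be continuous. Take $\kappa_X(x,x')=\exp(-\gamma\|x-x'\|^2)$. Suppose that*
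$$\liminf_{l\to\infty}\ l^{-2}\log(1/|\hat q_l|)=0.\tag{6}$$
*Then (5) holds only if $m$ is constant.*

Condition (6) holds for von Mises–Fisher noise of any concentration, where $\hat q_l$ is a ratio of Bessel functions and $\log(1/\hat q_l)=O(l\log l)$. It also holds for every noise law without a real-analytic density, including zero noise and noise confined to a proper cap. It does not hold for heat-kernel noise.

## 6 Discussion

For Euclidean responses, a finite-rank kernel restricts the regression function and leaves the noise free. On a matrix symmetric space the two cannot be separated. When the noise is small, a well-specified model must be nearly flat, so a higher polynomial degree can reduce the bias for a curved signal but in general cannot remove it. When the noise is large, the regression function of a well-specified linear model on a sphere can be any smooth embedding.

The results have limits. They concern equality that is stable under changes of design, and they do not exclude equality at exceptional designs. They do not cover the Bures–Wasserstein metric. Theorem 4 shows that a hypothesis of the existing theory fails; it does not show that the Gaussian-kernel estimator is inconsistent. It would be interesting to classify the geodesic spaces whose squared distance has finite rank, as it does in (4).

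## Appendix: Proofs

### A.1 Proof of Proposition 1

By Assumption 2 and dominated convergence, $\psi(x,\cdot)$ is continuous and $\psi(x,x)=0$. Moreover, the objective in (2) under $P'$ is differentiable at $m(x)$, with gradient
$$-2\int s_{P'}(x,x')\psi(x,x')\,P'(dx').$$
Under (3) this equals $-2\psi(x,x)=0$, which proves the converse.

For the direct part, fix $x$ and a coordinate $g$ of $\psi(x,\cdot)$. Let $\mathcal V$ be the linear span of the points
$$\Psi(z)=(\phi(z)\phi(z)^\top,\ \phi(z)g(z)),\qquad z\in\Omega_X.$$
For $\mu=(\Gamma,\beta)\in\mathcal V$, put
$$s_\mu(z,z')=\phi(z)^\top\Gamma^{-1}\phi(z'),\qquad h_\mu(z)=\phi(z)^\top\Gamma^{-1}\beta .$$
These are rational functions of $\mu$, and $h_\mu$ is unchanged when $\mu$ is rescaled.

Since $P$ has full support and $\Psi$ is continuous, the linear map $w\mapsto\int\Psi w\,dP$ sends $L_\infty(P)$ onto $\mathcal V$. It is therefore open. Well-specification gives $h_\mu(x)=0$ on an open set of $\mu$, hence identically. Differentiating in the direction $\Psi(z)$ gives
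$$s_\mu(x,z)\{g(z)-h_\mu(z)\}\equiv0 .$$
For each $z$, one of these two rational factors vanishes identically in $\mu$.

Let $Z=\{z:s_\mu(x,z)\equiv0\}$. This set is closed. As $1\in\mathcal N$, we have $s_P(z,z)>0$ for all $z$, so $x\notin Z$. If $z\in Z$, differentiation in the direction $\Psi(z')$ gives $s_\mu(x,z')s_\mu(z',z)\equiv0$. For $z'$ near $z$ we have $s_P(z',z)>0$, so $z'\in Z$. Thus $Z$ is also open, and by connectedness it is empty. Hence $g=h_\mu\in\mathcal N$.

If instead $g\notin\mathcal N$, the same argument shows that $h_\mu(x)$ is a nonzero rational function of $\mu$. This gives the remark after the proposition. ∎

### A.2 Proof of Theorem 1

We use four classical results.

**(F1)** (Ax, 1971, Theorem 3.) Let $\theta_1,\dots,\theta_n$ be complex-valued analytic functions on an interval, with derivatives linearly independent over $\mathbb Q$. Then $\mathbb C(\theta_1,\dots,\theta_n,e^{\theta_1},\dots,e^{\theta_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

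**(F2)** (Sierpiński, 1918.) In any partition of $[0,1]$ into countably many closed sets, only one set is nonempty.

**(F3)** (Rellich; see Kato, 1976, Section II.6.) An analytic family of Hermitian matrices on an interval has analytic eigenvalues and analytic orthonormal eigenvectors.

**(F4)** (Frisch, 1967; Łojasiewicz, 1964.) The common zero set of any family of real-analytic functions on a manifold is locally the zero set of finitely many of them. Any two points in a connected component of this set are joined within it by a finite chain of *arcs*. An arc is a map that is continuous on $[0,1]$ and analytic on $(0,1)$.

*Step 1: an analytic hull.* Choose an open set $O\supset\Sigma$ without antipodal pairs, so that $L$ is analytic on $O\times O$. Choose finitely many entries of functions $L(a,\cdot)$, $a\in\Sigma$, that form a basis of the given space. Lagrange interpolation gives points $y_j\in\Sigma$ and linear combinations $c_j$ of these entries such that
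$$D(a,y)=L(a,y)-\sum_jc_j(y)L(a,y_j)$$
vanishes on $\Sigma\times\Sigma$. The function $D$ is analytic on $O\times O$. Put
$$B=\{y\in O:D(a,y)=0\ \ \forall a\in\Sigma\},\qquad C=\{a\in B:D(a,y)=0\ \ \forall y\in B\}.$$
Then $\Sigma\subset C$, and $D=0$ on $C\times C$. Let $C_0$ be the component of $C$ that contains $\Sigma$. By (F4), its points are joined by chains of arcs.

*Step 2: eigenvalue velocities do not depend on the base point.* Fix an arc $\beta$ in $C_0$, and let $a\in C_0$. The matrix $L(a,\beta(t))$ is conjugate, by a matrix free of $t$, to a Hermitian or skew-Hermitian analytic family. By (F3), its eigenvalues can be listed as analytic functions $\theta_{a,1},\dots,\theta_{a,k}$ on $(0,1)$. The list is unique up to order, since it factors the characteristic polynomial over the field of meromorphic functions.

Let $\mathbb F$ be the field generated over $\mathbb C$ by the functions $c_j\circ\beta$ and the entries of $\beta$. It has finite transcendence degree and does not depend on $a$. Since $D(a,\beta(t))=0$, the entries of $L(a,\beta(t))$ lie in $\mathbb F$. So do the entries of $a^{-1}\beta(t)$. Thus $\theta_{a,j}$ and $e^{\theta_{a,j}}$ are both algebraic over $\mathbb F$.

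By (F1), the derivatives $\theta'_{a,j}$, over all $a\in C_0$ and all $j$, span a finite-dimensional vector space over $\mathbb Q$. Such a space is countable. Hence the multiset
$$v(a)=\{\theta'_{a,1},\dots,\theta'_{a,k}\}$$
takes only countably many values.

The level sets of $v$ are closed in $C_0$. Indeed, let $a_n\to a$ with $v(a_n)$ fixed. After reordering, $\theta_{a_n,j}=\omega_j+\tau_{n,j}$, with fixed functions $\omega_j$ and bounded constants $\tau_{n,j}$. Along a subsequence, $\tau_{n,j}\to\tau_j$. By continuity of the characteristic polynomial, the functions $\omega_j+\tau_j$ list the eigenvalues of $L(a,\beta(t))$. So $v(a)=v(a_n)$.

By (F2), $v$ is constant along every path in $C_0$. It is therefore constant on $C_0$.

*Step 3: each arc commutes as seen from each base point.* Fix $a\in C_0$. Move $a$ to the identity by the isometry $y\mapsto a^{-1/2}ya^{-1/2}$ or $y\mapsto a^{-1}y$. By (F3), the image of the arc is $We^\Theta W^*$, where $W(t)$ is analytic and unitary, and $\Theta(t)$ is diagonal with entries $\theta_j=\theta_{a,j}$. Put $A=W^*W'$. The derivative of this image is $W(\Theta'e^\Theta+[A,e^\Theta])W^*$. In both geometries its squared Riemannian length is therefore
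$$\|\beta'\|^2=\sum_j|\theta_j'|^2+\sum_{i,j}|A_{ij}|^2\,\frac{|e^{\theta_i}-e^{\theta_j}|^2}{|e^{\theta_i+\theta_j}|}.\tag{7}$$

Take $a=\beta(t_0)$. Then all $\theta_j(t_0)$ vanish, so the first sum alone equals $\|\beta'(t_0)\|^2$ at $t_0$. By Step 2, the first sum does not depend on $a$. As $t_0$ is arbitrary, the second sum in (7) vanishes identically for every $a\in C_0$.

By analyticity, $A_{ij}\equiv0$ unless $e^{\theta_i}\equiv e^{\theta_j}$. Let $\Pi$ be the coordinate projection onto a class of indices sharing the same function $e^{\theta_j}$. Then $(W\Pi W^*)'=W[A,\Pi]W^*=0$, so these eigenprojections are constant. Consequently the matrices $a^{-1}\beta(t)$ commute for $t\in(0,1)$, and by continuity for $t\in[0,1]$.

*Step 4: propagation.* Fix $a,z\in C_0$, and write $\tilde y=a^{-1}y$. Let $y,w$ be the endpoints of an arc in $C_0$. Step 3, with base points $a$ and $z$, gives
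$$\tilde y\tilde w=\tilde w\tilde y,\qquad\tilde y\tilde z^{-1}\tilde w=\tilde w\tilde z^{-1}\tilde y .$$
If $\tilde y$ commutes with $\tilde z$, these identities give $\tilde z^{-1}\tilde w\tilde y=\tilde w\tilde z^{-1}\tilde y$. Then $\tilde w$ also commutes with $\tilde z$. Starting from $y=z$ and following a chain of arcs, we find that $\tilde z$ commutes with $\tilde y$ for every $y\in C_0$. ∎

### A.3 Proof of Corollary 1

**Lemma 1.** *Given $o\in\Omega_Y$ and $\Lambda\ge1$, there are $\ell_0,\eta_0>0$ with the following property. Let $\nu$ be a signed measure on the ball $B(o,\ell_0)$ with mass one and total variation at most $\Lambda$, and let $\|u\|_{C^2}\le\eta_0$. Then any stationary point in $B(o,\ell_0)$ of*
$$J(y)=\int d^2(z,y)\,\nu(dz)+u(y)$$
*is the unique global minimizer of $J$.*

*Proof.* Choose a small convex ball $B(o,\rho)$ on which $\operatorname{Hess}d^2(o,\cdot)\ge1$. Since $\nu$ has mass one, $\operatorname{Hess}J\ge1-C\Lambda\ell_0-\eta_0$ on this ball. For $t=d(o,y)\ge\rho$, we have
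$$J(y)-J(o)\ge t^2-2\Lambda\ell_0(t+\ell_0)-2\eta_0 .$$
Both lower bounds are positive when $\ell_0$ and $\eta_0$ are small. ∎

If $|dP'/dP-1|\le1/2$, the weights $s_{P'}(x,\cdot)$ have $P'$-integral one, and
$$\int|s_{P'}(x,\cdot)|\,dP'\le s_{P'}(x,x)^{1/2}\le\sup_z\{2s_P(z,z)\}^{1/2}=:\Lambda.\tag{8}$$

Now suppose $\mathcal D(m)=0$. The entries of $L(m(x),m(\cdot))$ then lie in the complexification of $\mathcal N$, so Theorem 1 applies to $\Sigma=m(\Omega_X)$. Fix $x_0$. The matrices $F(x)=L(m(x_0),m(x))$ commute, and $F$ belongs to $\mathcal N$. Its coefficients in the basis $\phi$ are linear combinations of its values, so $m$ is $\mathcal N$-flat.

Conversely, let $m=a\exp F$ be $\mathcal N$-flat. Then $L(m(x),m(x'))=F(x')-F(x)$. In the unitary case the right side is the principal logarithm because its eigenvalues vanish for $x=x'$, never equal $\pm i\pi$, and vary continuously over a connected set. Hence $\mathcal D(m)=0$.

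For the model $Y=m(X)$, condition (3) says exactly that $\mathcal D(m)=0$. The remaining claims follow from Proposition 1, Lemma 1 and (8). By homogeneity, $\ell_0$ does not depend on $o$. ∎

### A.4 Proofs of Theorem 2 and Corollary 2

*Theorem 2, part 1.* Let $a=m(x)$ and $y=m(x')$, and let $H$ be the differential of $\log_a$ at $y$. The pairs $(a,y)$ form a compact set that avoids the cut locus. Therefore
$$\|\log_az-\log_ay-H\log_yz\|\le Cd^2(y,z)$$
wherever the logarithms are defined. For $z$ near $y$ this is Taylor's theorem. For other $z$, the left side is at most a constant times $1+d(y,z)$.

Integrate against $Q_{x'}$ and use $\psi(x',x')=0$. This gives
$$\|\psi(x,x')-\log_{m(x)}m(x')\|\le C\sigma^2 .$$
Proposition 1 yields $\mathcal D(m)\le C\sigma^2$, and Corollary 1 gives the positivity.

*Theorem 2, part 2.* By homogeneity, $C$ can be chosen to depend only on $\Omega_Y$ and $R$. If the claim fails, there are regression functions $m_n$ with $\mathcal D(m_n)\to0$, each at distance more than $\delta$ from all $\mathcal N$-flat functions. Isometries preserve $\mathcal D$, so we may assume $m_n(x_0)=o$.

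Then $\log_om_n$ is uniformly within $o(1)$ of a bounded sequence in a finite-dimensional space of continuous functions. A subsequence of $m_n$ thus converges uniformly to a continuous $m$ whose range has diameter at most $R$. Since $\mathcal N$ is closed, $\mathcal D(m)=0$. By Corollary 1, $m$ and its images under isometries are $\mathcal N$-flat, a contradiction. ∎

*Corollary 2.* By Theorem 2, $m$ is $\mathcal N$-flat. Hence $m=c\circ f$ for a unit-speed geodesic $c$ and some $f\in\mathcal N$.

On the unit sphere, the Laplacian of $d^2(a,\cdot)$ at distance $\theta$ is $2+2(k-1)\theta\cot\theta$. Put $g(\theta)=(\theta\cot\theta)'$, $u=f(x)$ and $t=f(x')$. A second-order Taylor expansion, with remainder bounded by $C\|\xi_n\|^3$, gives
$$-2\langle\psi_n(x,x'),c'(u)\rangle=2(u-t)+\frac{k-1}{k}\,\sigma_n^2\,g(u-t)+o(\sigma_n^2),$$
uniformly in $x'$. Both the left side and $u-t$ belong to $\mathcal N$ as functions of $x'$. Hence $g(u-f(\cdot))\in\mathcal N$ for every $u\in I=f(\Omega_X)$.

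If $f$ is not constant, $I$ is a nondegenerate interval of length less than $\pi$. The functions $g(u-\cdot)$, $u\in I$, are meromorphic with nonempty, pairwise disjoint sets of poles. They are therefore linearly independent on $I$, contradicting $\dim\mathcal N<\infty$. In hyperbolic space, replace $\cot$ by $\coth$; the sets of poles are then disjoint for any interval $I$. ∎

### A.5 Proof of Theorem 3

Let $Tq(y)=\int d^2(z,y)q(z)\,dz$, where $dz$ is the uniform law on $S^k$. The spectrum of this operator is familiar from multidimensional scaling (see Lim and Mémoli, 2024). We need only a crude bound.

**Lemma 2.** *$T$ acts on spherical harmonics of degree $l\ge1$ by a scalar $\lambda_l$ with $|\lambda_l|\ge cl^{-k-3}$. Hence every smooth $u$ equals $Tq$ plus a constant, for a smooth $q$ of mean zero that depends linearly on $u$. Moreover, $\|q\|_\infty\le C\|u\|_{C^j}$ for some $j=j(k)$.*

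*Proof.* We have
$$\arccos^2t=\pi^2/4-\pi\arcsin t+\arcsin^2t=\sum_j\alpha_jt^j,$$
where $(-1)^j\alpha_j\asymp j^{-3/2}$ for $j\ge1$. By the Funk–Hecke and Rodrigues formulas, the kernel $\langle z,y\rangle^j$ has, in degree $l$, the eigenvalue
$$\frac{\Gamma(\frac{k+1}2)\,j!}{2^j\,(\frac{j-l}2)!\ \Gamma(\frac{j+l+k+1}2)}$$
if $j-l$ is even and nonnegative, and zero otherwise. All contributions to $\lambda_l$ thus have the same sign. For $j=l^2$, Stirling's formula shows that the displayed quantity has order $l^{-k}$, while $|\alpha_j|\asymp l^{-3}$. The remaining claims follow from Sobolev embedding. ∎

*Part 1.* Let $K$ be a compact neighborhood of $\Omega_X$ within the domain of the embedding. Choose a smooth $b:S^k\to\mathbb R^p$ with $b\circ m=\mathrm{id}$ on $K$. Choose a smooth $h\ge0$ that vanishes on $m(\Omega_X)$ and is positive outside $m(K)$. For $x\in\Omega_X$, the function $\|b(y)-x\|^2+h(y)$ has the unique minimizer $m(x)$.

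By Lemma 2, there are smooth mean-zero functions $q_0,\dots,q_p$ such that, up to constants,
$$Tq_0=\|b\|^2+h,\qquad Tq_j=-2b_j .$$
Let $Q_x$ have density $1+\eta(q_0+\sum_jx_jq_j)$, which is positive for small $\eta>0$. Up to a term free of $y$, its Fréchet function is $\eta\{\|b(y)-x\|^2+h(y)\}$. So the regression function is $m$. The density is affine in $x$, so the objectives in (1) and (2) coincide for every design.

*Part 2.* The uniform distance from $x^2$ to the affine functions on $[0,1]$ is $1/8$. Taking the base point $m_\eta(0)=o$ gives $\mathcal D(m_\eta)\ge\eta/8$.

Take $\Lambda$ from (8) and $\ell_0$ from Lemma 1, and fix $\ell<\ell_0/2$. Put
$$R_\eta(x,x')=\log_{m_\eta(x)}m_\eta(x')-(x'-x)m_\eta'(x).$$
This is smooth in $(\eta,x,x')$ and vanishes at $\eta=0$. Hence $R_\eta/\eta$ is bounded in every $C^j$ norm.

Use tubular coordinates $(x,v)$ around a slight extension of the curve $m_\eta$, with $v$ normal to it. With a cutoff $\chi$ equal to one near the curve, set
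$$u_{x'}(x,v)=\frac{2\chi}\eta\Big\{\int_0^x\langle R_\eta(w,x'),m_\eta'(w)\rangle\,dw+\langle R_\eta(x,x'),v\rangle\Big\}.$$
These functions depend smoothly on $x'$ and are bounded in every $C^j$ norm, uniformly in $x'$ and small $\eta$. They satisfy $\nabla u_{x'}(m_\eta(x))=2R_\eta(x,x')/\eta$.

Lemma 2 gives mean-zero functions $q_{x'}$, bounded by some $M$ free of $\eta$, with $Tq_{x'}=u_{x'}$ up to a constant. Define
$$Q_{x'}=\frac{\delta_{m_\eta(x')}+\eta(M+q_{x'})\,dz}{1+\eta M}.$$
Up to scale and a constant, its Fréchet function is $d^2(m_\eta(x'),y)+\eta u_{x'}(y)$. The gradient of this function at $m_\eta(x)$ is $-2(x'-x)m_\eta'(x)$, which is affine in $x'$ and vanishes at $x'=x$. Thus $m_\eta(x)$ is stationary for both (1) and (2).

By Lemma 1 and (8), it is the unique minimizer of both when $\eta$ is small and $|dP'/dP-1|\le1/2$. Finally, $\sigma^2\le\pi^2M\eta$. ∎

### A.6 Proof of Proposition 2

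Write $A=ruu^\top$ and $B=r'vv^\top$ with unit vectors $u,v$, and let $\vartheta=\arccos|u^\top v|$. Then (4) reads
$$d^2(A,B)=r^2+r'^2-2rr'\cos2\vartheta .$$
This is the Euclidean cone over real projective space with the metric $2\vartheta$. That space is compact, has curvature $1/4$, and has no closed geodesic shorter than $2\pi$. It is therefore CAT(1), and its cone is CAT(0) (Bridson and Haefliger, 1999, II.4.16 and II.3.14). The cone is complete, and its tangential sectional curvature is $(1/4-1)/r^2$.

For $y=ruu^\top$, up to a term free of $y$,
$$E[d^2(Y,y)\mid X=x]=r^2+2r\operatorname{tr}\bar Y(x)-4r\,u^\top\bar Y(x)u .$$
The right side belongs to $\mathcal N$, so projection leaves it unchanged. Minimizing over $u$ and $r\ge0$ gives the formula. ∎

### A.7 Proof of Theorem 4

The Gaussian RKHS is dense in $C(\Omega_X)$. Each member $f$ extends to an entire function with
$$|f(z)|\le\|f\|_{\mathcal M_X}\exp(2\gamma\|\operatorname{Im}z\|^2)$$
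(Steinwart, Hush and Scovel, 2006).

By (5), $U(y)-f_y(X)$ is uncorrelated with every member of $\mathcal M_X$. Density and continuity give
$$E[d^2(Y,y)\mid X=x]=c_y+f_y(x)\qquad\text{on }\Omega_X,$$
with $|c_y|$ and $\|f_y\|$ bounded by some $M$. The set of functions $c+f$ obeying these bounds is convex, symmetric and closed in $C(\Omega_X)$. So it also contains the integral of the left side in $y$ against any real function bounded by one.

Fix orthonormal $e_1,e_2\in\mathbb R^{k+1}$ and put $g(x)=(e_1+ie_2)^\top m(x)$. The function $y\mapsto\{(e_1+ie_2)^\top y\}^l$ is a spherical harmonic of degree $l$ and modulus at most one. Integrating against it and applying the Funk–Hecke formula twice gives $\lambda_l\hat q_l\,g(x)^l$. Hence, whenever $\hat q_l\ne0$, the function $g^l$ has an entire extension $h_l$ with
$$|h_l(z)|\le C|\lambda_l\hat q_l|^{-1}\exp(2\gamma\|\operatorname{Im}z\|^2).\tag{9}$$

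Fix one such index $l_0\ge1$, and assume $g\not\equiv0$. Since $\Omega_X$ has interior, $h_l^{\,l_0}=h_{l_0}^{\,l}$ on $\mathbb C^p$. For a unit vector $v\in\mathbb R^p$, put
$$\mu(t)=l_0^{-1}\sup_{x\in\mathbb R^p}\log|h_{l_0}(x+itv)|.$$
By the three-lines theorem, $\mu$ is convex. Let $l\to\infty$ along the subsequence in (6). For each $\eta>0$, (9) and Lemma 2 give
$$\mu(\eta l)\le o(l)+2\gamma\eta^2l .$$
The slope of $\mu$ at $+\infty$ is thus at most $2\gamma\eta$ for every $\eta>0$. By convexity, $\mu(t)\le\mu(0)$ for $t\ge0$.

As $v$ is arbitrary, $h_{l_0}$ is bounded, hence constant. Since $g$ is continuous and $\Omega_X$ is connected, $g$ is constant. This holds for all $e_1,e_2$, so $m$ is constant. ∎
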